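# The Interchange Walk on Binary Matrices with Slack Margins

Claude

*Autonomous unpublished manuscript*

**Key Words:** Markov chain, binary matrices, spectral gap, structure matrix

**Abstract:** We study the random walk by interchanges on binary matrices with $N$ ones and fixed row and column sums. Its relaxation time is known to be $O(N^2)$ for all margins. We show that it has exact order $N$ when Ryser's structure matrix is at least a constant multiple of $N+r_{\max}s_{\max}$ on a specified rectangle, provided that no row or column holds more than a small fraction of the ones. With the same proviso, this covers $N\ge(1+\alpha)r_{\max}s_{\max}$ for any fixed $\alpha>0$, and margins of any density whose maximum entropy matrix has entries bounded away from 1. For arbitrary margins we bound the spectral gap below in terms of the average Gale–Ryser slack per row.

## 1. Introduction:

Suppose that an $m\times n$ matrix of 0s and 1s has been observed, and is to be compared with a uniformly random matrix having the same row sums $r_i$ and column sums $s_j$. This is the standard null model for tables of species and habitats. The usual tool for simulating it is the *interchange*, which replaces either of the submatrices

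$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix}$$

by the other. Interchanges are the edges of the *interchange graph* on the matrices with these margins.

Let $N$ be the number of ones. The *interchange walk* chooses two distinct ones at random and performs the interchange they determine, if there is one. Let $L$ be the Laplacian of the interchange graph and $\lambda$ its least nonzero eigenvalue. The second largest eigenvalue $\beta_1$ of the walk satisfies

$$1-\beta_1=\lambda\Big/\binom N2 ,$$

and we call $(1-\beta_1)^{-1}$ the relaxation time.

Krebs [11] used canonical paths to bound the relaxation time by a polynomial when $N>2(r_{\max}-1)(s_{\max}-1)+1$. Kannan, Tetali and Vempala [10] conjectured a polynomial bound for all margins, and one was obtained for all P-stable families [6]. Fu, Qin and Wang [7] proved the conjecture in the form $\lambda\ge2$. This gives a relaxation time of at most $N^2/4$ and is sharp in the worst case. A relaxation time of order $N$ has been established in sparse settings: by Tikhomirov and Youssef [13] for regular square matrices with line sums at most a small power of $n$, and by Robertson [12] for the analogous chain on simple graphs with maximum degree $\Delta$ and at least $C\Delta^8$ edges.

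We give a criterion for order $N$ that requires neither sparsity nor regularity. With the margins in decreasing order, put

$$t(p,q)=pq+N-\sum_{i\le p}r_i-\sum_{j\le q}s_j,\qquad \tau=\min_{0\le p\le s_{\max},\ 0\le q\le r_{\max}}t(p,q).$$

The array $t$ is Ryser's structure matrix (see [2]). Our main result, Proposition 8, says that for every $\varepsilon>0$ there is $c>0$ such that

$$\tau\ge\varepsilon(N+r_{\max}s_{\max})\ \text{ and }\ r_{\max},s_{\max}\le cN\quad\Longrightarrow\quad cN\le\lambda\le N/\varepsilon .$$

For these margins it improves the bound of [7] by a factor of order $N$.

The condition on $\tau$ holds when $N\ge(1+\alpha)r_{\max}s_{\max}$, and the conclusion fails for $\alpha=0$. The condition also holds when the maximum entropy matrix has entries bounded away from 1, however small or unequal they are. There is a converse: if $\tau$, $r_{\max}$ and $s_{\max}$ are all $o(N)$, then a change of $o(N)$ entries produces margins with $\lambda=2$.

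Proposition 8 does not cover margins with $r_{\max}s_{\max}$ much larger than $N$, or with a line holding more than $cN$ ones. Proposition 12 gives a second bound that applies to all margins: $\lambda$ is at least $1/72$ of the average Gale–Ryser slack per row. Examples show that it is sharp up to the constant.

The proofs start from the three-row inequality of [7], and from the expansion of the square of the two-row resampling operator, which [7] takes from Caputo [3]. Two families of terms in that expansion are discarded in [7]. We bound them from below, in the manner of the Helffer–Sjöstrand method [8]. The resulting estimate is crude, but it lets us fix half of the rows or columns with almost no loss, and repeated halving gives the exact order.

Section 2 contains notation and the results we quote. Section 3 proves the crude estimate. Section 4 proves the eigenvalue bounds and ends with their consequence for sample averages.

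## 2. Definitions and Quoted Results:

Let $\mathfrak A$ be the class of binary matrices with the given margins, and suppose $|\mathfrak A|\ge2$. Probabilities $\pi$, expectations $\mathbb E$ and inner products refer to the uniform distribution. For self-adjoint operators, $A\preceq A'$ means that $A'-A$ is positive semidefinite. For $X\in\mathfrak A$, let $X_i$ be the set of columns in which row $i$ has a one. We extend the margins by zeros, so that $t(p,q)$ is defined for all $p,q\ge0$.

For a set $I$ of rows and a set $J$ of columns, write $r(I)$ and $s(J)$ for their total sums. The *defect* of $(I,J)$ is the number of zeros in $I\times J$ plus the number of ones in $I^c\times J^c$. It is the same for every $X\in\mathfrak A$, because

$$\operatorname{def}(I,J)=|I||J|+N-r(I)-s(J)\ \ge\ t(|I|,|J|).\tag{1}$$

Equality holds when $I$ and $J$ consist of the heaviest lines.

Call a class *$(\varepsilon,\delta)$-tame with bounds $R,S$*, where $R$ and $S$ are positive integers, if

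$$r_{\max}\le R\le\delta N,\qquad s_{\max}\le S\le\delta N,\qquad t(p,q)\ge\varepsilon(N+RS)\ \text{ for }0\le p\le S,\ 0\le q\le R .$$

Taking $p=q=0$ shows that $RS\le N/\varepsilon$. Transposition preserves both tameness and $\lambda$.

For a set $B$ of rows, a *$B$-fibre* is a maximal set of matrices that agree outside $B$. It is a copy of a class of $|B|\times n$ matrices. Let $P_B$ average over $B$-fibres. The letter $e=\{i,k\}$ always denotes a pair of rows. Put

$$h_e=\mathrm{Id}-P_e,\qquad H_B=\sum_{e\subseteq B}h_e,\qquad H=\sum_e h_e .$$

**Theorem 1.** *For every class and every set $B$ of rows, $H_B\succeq \mathrm{Id}-P_B$.*

**Proof:** Apply Theorem 5.1 and Lemma 4.1 of Fu, Qin and Wang [7] on each $B$-fibre. ∎

Let $D_e=X_i\triangle X_k$, which is constant on each $e$-fibre. A *rectangle* $Q=(e;j,j')$ consists of a pair of rows and an unordered pair of columns. If $j,j'\in D_e$, let $\sigma_Q$ exchange these two columns within the rows of $e$. Otherwise let $\sigma_Q$ do nothing. Then

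$$L=\sum_eL_e,\qquad L_e=\sum_{Q=(e;j,j')}(\mathrm{Id}-\sigma_Q).$$

The sum of all transpositions of $D_e$ is central, so $L_e$ commutes with each of its own $\sigma_Q$.

**Theorem 2.** *On each $e$-fibre, $L_e\succeq|D_e|\,h_e$.*

**Proof:** The fibre is a Johnson graph on subsets of $D_e$. Unless it is a single point, its least nonzero Laplacian eigenvalue is $|D_e|$; see Diaconis and Shahshahani [5]. Carstens and Kleer [4] used these Johnson graphs to compare interchanges with row resampling. ∎

Together the two theorems give $L\succeq2H$ and $\lambda\ge2$.

For a triple $T$ of rows put $G_T=H_T^2-H_T$. As in [3] and [7],

$$H^2=H+\sum_TG_T+\sum_{e\cap e'=\emptyset}h_eh_{e'},\tag{2}$$

where the last sum is over ordered pairs. Every term is positive semidefinite. For $G_T$ this follows from Theorem 1, and projections acting on disjoint pairs of rows commute.

## 3. Resampling Pairs of Rows:

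Theorem 1 says that the nonzero eigenvalues of $H$ are at least 1. For tame classes they are much larger.

**Proposition 3.** *For each $\varepsilon\in(0,1)$ there are $\delta_1,c_1,N_1>0$ with the following property. If a class with $N\ge N_1$ is $(\varepsilon,\delta_1)$-tame with bounds $R\le S$, then every nonzero eigenvalue of $H$ is at least $c_1N^{1/5}$.*

The proof needs four lemmas. The first uses the harmonic decomposition of functions of a subset, which also underlies [7, Section 5.3].

**Lemma 4.** *Let $(A_1,A_2,A_3)$ be a uniform ordered partition of a set of size $p\ge1$ into parts of given sizes $a_v=pw_v$. Let $K_v$ be conditional expectation given $A_v$. On functions of mean zero,*

$$\sum_v(1-w_v)K_v\preceq\mathrm{Id}.$$

**Proof:** The operator commutes with the symmetric group, and its range lies in the sum of the three spaces of functions of a single $A_v$. The functions of $A_v$ form the direct sum of the distinct irreducible modules $S^{(p-d,d)}$, $0\le d\le\min(a_v,p-a_v)$. The embeddings of $S^{(p-d,d)}$ may be normalized to send one fixed vector to

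$$\chi_v=\prod_{u=1}^d\big(1\{x_u\in A_v\}-1\{y_u\in A_v\}\big),$$

where $x_1,y_1,\dots,x_d,y_d$ are distinct points. By Schur's lemma, it suffices to bound the eigenvalues, for each $d\ge1$, on the span of those $\chi_v$ with $d\le a_v\le p-d$.

For $v'\ne v$, writing $(a)_d$ for the falling factorial,

$$K_v\chi_{v'}=(-1)^d\frac{(a_{v'})_d}{(p-a_v)_d}\,\chi_v .$$

Indeed, both sides vanish unless $A_v$ contains exactly one point of each pair, and then $\chi_{v'}$ is nonzero only if the other $d$ points all fall in $A_{v'}$. So the eigenvalues are among those of the matrix $M$ with

$$M_{vv}=1-w_v,\qquad M_{vv'}=(1-w_v)(-1)^d\frac{(a_{v'})_d}{(p-a_v)_d}.$$

If $d=1$, then $M=\mathrm{Id}-\mathbf 1w^{\mathsf T}$, whose eigenvalues are at most 1. If $d\ge2$, then $|M_{vv'}|\le w_{v'}^2/(1-w_v)$ off the diagonal. Hence $\sum_{v'}|M_{vv'}|/w_{v'}\le1/w_v$, and the spectral radius is at most 1. ∎

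Suppose now that all row sums are at most $R$. For $e=\{i,k\}$ and $l\notin e$, set

$$x_l=|D_e\setminus X_l|,\qquad y_l=|D_e\cap X_l|,\qquad z_l=\min\big(|X_i\setminus X_k|,\ |X_k\setminus X_i|,\ x_l\big),$$

$$\omega_{e,l}=\frac{|X_l\setminus(X_i\cup X_k)|}{R}+\frac{z_l^3\,y_l}{R^4}\,1\{z_l\ge4\}.$$

The weight $\omega_{e,l}$ is constant on $e$-fibres and is at most $r_l/R$. For $Q=(e;j,j')$ and $B$ disjoint from $e$, define

$$V_{Q,B}=\sum_{l\in B}\omega_{e,l}\,1\{X_{lj}=X_{lj'}=0\},\qquad U_Q=2^{-1/2}(\mathrm{Id}-\sigma_Q)L_e^{-1/2}h_e .$$

Here $L_e$ is inverted on the range of $h_e$, and $V_{Q,B}$ acts by multiplication. Since $(\mathrm{Id}-\sigma_Q)^2=2(\mathrm{Id}-\sigma_Q)$,

$$\sum_{Q=(e;j,j')}U_Q^*U_Q=h_e .\tag{3}$$

**Lemma 5.** *For every function $g$,*

$$\|Hg\|^2\ \ge\ 10^{-4}\sum_e\ \sum_{Q=(e;j,j')}\big\langle U_Qg,\ (H_{e^c}+V_{Q,e^c})\,U_Qg\big\rangle .$$

**Proof:** The operator $U_Q$ commutes with $H_{e^c}$. By (3), the terms containing $H_{e^c}$ therefore add up to the quadratic form of the last sum in (2). It remains to obtain the terms containing $V$ from the $G_T$.

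Work on one $T$-fibre. Call a column *single* if it has exactly one 1 in the rows of $T$. Let there be $p\le3R$ single columns, of which $a_v=pw_v$ have their 1 in row $v$. If $p=0$, the terms we need vanish, so assume $p\ge1$. Let $\Pi$ average over permutations of the single columns within $T$, and put $f=g-\Pi g$. Write $\|\cdot\|_a$ for the conditional $L^2$ norm given $a=(a_v)_{v\in T}$, and set

$$\Gamma=\sum_{e\subset T}\|h_ef\|_a^2-\|f\|_a^2 .$$

The projection $\Pi$ commutes with $H_T$, so

$$\langle g,G_Tg\rangle\ge\langle f,G_Tf\rangle\ge\langle f,(H_T-\mathrm{Id})f\rangle=\mathbb E\,\Gamma .\tag{4}$$

Given the other columns, the single columns form a uniform partition on which $f$ has mean zero. Let $K_v$ be the operators of Lemma 4 for this partition, let $\hat v=T\setminus\{v\}$, and put

$$F=\|f\|_a^2,\qquad b_v=\|K_vf\|_a^2,\qquad d_v=\|K_vf-P_{\hat v}f\|_a^2,\qquad \rho_v=\|P_{\hat v}f\|_a^2 .$$

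Since $K_v$ fixes $P_{\hat v}f$, we have $\|h_{\hat v}f\|_a^2=F-b_v+d_v$. Lemma 4 now gives

$$\Gamma=2F-\sum_vb_v+\sum_vd_v\ \ge\ \sum_vw_v(F-b_v)+\sum_vd_v .\tag{5}$$

All terms on the right are nonnegative. In particular $\sum_vb_v\le2F$, and

$$w_v\|h_{\hat v}f\|_a^2\le\Gamma .\tag{6}$$

Inequality (6) will account for the first term of $\omega$. The second term needs a further averaging. Write $\hat v=\{v',v''\}$. We have $b_v\le(F-b_{v'})+(F-b_{v''})$ and $\rho_v\le2b_v+2d_v$, so (5) yields

$$\min(w_{v'},w_{v''})\,\rho_v\le2\Gamma .$$

Now $P_{\hat v}f$ is a function of row $v$, and the law of that row given $a$ depends only on $a_v$. Thus $\rho_v$ depends only on $a_v$, and

$$\mathbb E[\gamma_v\rho_v]\le2\,\mathbb E\,\Gamma,\qquad\text{where }\gamma_v=\mathbb E\big[\min(w_{v'},w_{v''})\mid a_v\big].$$

For any two rows $v,v'$ of $T$, the equality in (5) gives $F\le\Gamma+b_v+b_{v'}-d_v-d_{v'}$. Using $b_v\le2\rho_v+2d_v$ and $d_v+d_{v'}\le\Gamma$, we get $F\le2\Gamma+2\rho_v+2\rho_{v'}$. At each $a$, choose the two rows with the largest $\gamma_v$. If $\gamma\le1$ is the median of the three values, then

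$$\mathbb E[\gamma f^2]\le14\,\mathbb E\,\Gamma .\tag{7}$$

By symmetry, $\gamma_v$ can be computed on the $\hat v$-fibre of $X$. There $\ell=a_{v'}+a_{v''}$ and $D=|D_{\hat v}|\le2R$ are constant. When $\ell\ge2$, the mean of $a_{v'}a_{v''}$ is

$$\ell(\ell-1)\,\frac{|X_{v'}\setminus X_{v''}|\,|X_{v''}\setminus X_{v'}|}{D(D-1)} .$$

Since $\min(a_{v'},a_{v''})\ge a_{v'}a_{v''}/\ell$, we obtain the following bound, which is trivial for $\ell\le1$:

$$12R^3\gamma_v\ \ge\ (a_{v'}+a_{v''}-1)\,|X_{v'}\setminus X_{v''}|\,|X_{v''}\setminus X_{v'}| .\tag{8}$$

Let $T=\{i,k,l\}$ and $e=\{i,k\}$, and suppose $z=z_l\ge4$. Put $n_i=|X_i\setminus X_k|$ and $n_k=|X_k\setminus X_i|$. Then $x_l=a_i+a_k$ and $y_l=(n_i-a_i)+(n_k-a_k)$. By (8),

$$12R^3\gamma_l\ge z^3/2,\qquad 12R^3\gamma_k\ge(a_i-1)a_i(n_k-a_k),\qquad 12R^3\gamma_i\ge(a_k-1)a_k(n_i-a_i).$$

We may suppose that $n_k-a_k\ge y_l/2$. If $a_i\ge z/2$, the second bound is at least $z^2y_l/16$. Otherwise both $a_k$ and $n_i-a_i$ exceed $z/2$, and the third bound is at least $z^3/16$. As $y_l,z\le R$, in either case $\gamma\ge z^3y_l/(192R^4)$.

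Combining this with (4), (6) and (7) gives

$$\mathbb E\big[\omega_{e,l}(h_ef)^2\big]\le(3+14\cdot192)\,\langle g,G_Tg\rangle .\tag{9}$$

Finally, consider an $e$-fibre on which $X_{lj}=X_{lj'}=0$. If $j$ or $j'$ is outside $D_e$, then $U_Q=0$ there. Otherwise both columns are single, so $\sigma_Q$ fixes $\Pi g$. Since $\sigma_Q$ commutes with $L_e$ and $h_e$, in both cases $U_Qg=U_Qf$ on the fibre. By (3),

$$\sum_{Q=(e;j,j')}\mathbb E\big[\omega_{e,l}1\{X_{lj}=X_{lj'}=0\}(U_Qg)^2\big]\le\mathbb E\big[\omega_{e,l}(h_ef)^2\big].$$

Apply (9) to the three pairs in $T$, average over $T$-fibres, and sum over $T$. The lemma follows because $3(3+14\cdot192)<10^4$. ∎

The next lemma supplies the zeros that $V$ requires. Its use of short alternating paths goes back to the stability arguments of Jerrum, McKay and Sinclair [9].

**Lemma 6.** *For each $\varepsilon\in(0,1)$ there are $\delta_0,c_0\in(0,1)$ such that the following holds in every $(\varepsilon,\delta_0)$-tame class. If an event $\mathcal F$ depends on at most three entries of row $l$, none of them in column $j$, then*

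$$\pi(\mathcal F,\ X_{lj}=0)\ge c_0\,\pi(\mathcal F).$$

**Proof:** Put $\nu=\varepsilon/6$, $K=\lceil2/\varepsilon\rceil$, $\beta=\nu^{2K}/(2K)$ and $\delta_0=\beta/(6K^2)$. Fix $X\in\mathcal F$ with $X_{lj}=1$.

A *path of length $u$ to column $c$* is a sequence of ones $(i_1,c_1),\dots,(i_u,c_u)$ such that the entries $(l,c_1),(i_1,c_2),\dots,(i_u,c)$ are zero. Let $N^uW_u(c)$ be the number of such paths, with $W_0(c)=1-X_{lc}$.

Let $C_0$ be the complement of $X_l$. By (1), $s(C_0)\ge\varepsilon N$. Form $C_{u+1}$ from $C_u$ by adding each column $c$ for which at least $\nu^2N$ of the ones in the columns of $C_u$ lie in rows that are zero at $c$. By induction, $W_0+\dots+W_u\ge\nu^{2u}$ on $C_u$.

Suppose that $J=C_{u+1}^c$ is not empty. Then

$$\sum_i|X_i\cap C_u|\,|J\setminus X_i|\le\nu^2N|J| .$$

Let $I$ be the set of rows with $|J\setminus X_i|\le\nu|J|$. There are at most $\nu N$ ones in $I^c\times C_u$, so $I$ is not empty. Counting ones in $I\times J$ gives $(1-\nu)|J|\le R$ and $(1-\nu)|I|\le S$.

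Remove at most $2\nu S$ rows from $I$ and at most $2\nu R$ columns from $J$, leaving sets $I'$ and $J'$ with $|I'|\le S$ and $|J'|\le R$. The removed lines hold at most $4\nu RS$ ones, and $I'\times J'$ has at most $2\nu RS$ zeros. Hence

$$\varepsilon(N+RS)\le\operatorname{def}(I',J')\le6\nu RS+\nu N+s(C_{u+1}\setminus C_u),$$

so $s(C_{u+1}\setminus C_u)\ge\varepsilon N/2$. This cannot happen $K$ times. Thus $C_K$ contains every column, and $W_u(j)\ge2\beta$ for some $1\le u\le K$.

Discard the paths in which two of the ones share a line, or in which a one lies in row $l$, in column $j$, or in a column used by $\mathcal F$. At most $6K^2\delta_0N^u=\beta N^u$ paths of length $u$ are lost. Each remaining path, together with $(l,j)$, gives an alternating cycle. Complementing this cycle produces a matrix $X'\in\mathcal F$ with $X'_{lj}=0$.

Give this operation weight $N^{-u}$. Each $X$ sends out weight at least $\beta$. Given $X'$ and $u$, the operation is determined by a one in row $l$, a one in column $j$, and a sequence of $u-1$ further ones. So $X'$ receives weight at most $KRS/N\le K/\varepsilon$. The lemma holds with $c_0=\beta/(\beta+K/\varepsilon)$. ∎

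The last lemma shows that tameness passes to a random set of rows, whatever the matrix.

**Lemma 7.** *Fix $\varepsilon>0$, let $N$ be large in terms of $\varepsilon$, and put $\eta=N^{-1/25}$. Let $X$ belong to an $(\varepsilon',\delta)$-tame class with bounds $R\le S$, where $\varepsilon'\ge\varepsilon$ and $\delta\le1$. Put each row into $B$ independently with probability $\theta\in[N^{-1/5},1/2]$, and let $N_B$ be the number of ones in these rows. With probability at least $1-N^{-2}$, we have $|N_B-\theta N|\le\eta\theta N$, and the $B$-fibre of $X$ is $(\varepsilon'-\eta,\delta+\eta)$-tame with row bound $R$.*

**Proof:** By Hoeffding's inequality, for any numbers $b_i$,

$$\Big|\sum_{i\in B}b_i-\theta\sum_ib_i\Big|\le\Big(2\log N\sum_ib_i^2\Big)^{1/2}$$

except with probability $2N^{-4}$. Apply this to each nonzero column of $X$, and to $b_i=(r_i-v)_+$ for $v=0,\dots,R-1$. There are at most $2N$ estimates, so all hold with probability at least $1-N^{-2}$.

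Put $\Delta=(2S\log N)^{1/2}$, $S'=\lfloor\theta S+\Delta\rfloor$ and $E=N^{3/4}(\log N)^{1/2}$. Since $R^2\le RS\le N/\varepsilon$, both $R\Delta$ and $(RN\log N)^{1/2}$ are $O(E)$. Thus the column sums in $B$ are at most $S'$, and

$$N_B=\theta N+O(E),\qquad RS'\le\theta RS+O(E).$$

Given $p\le S'$ and $q\le R$, choose an integer $p'\in[0,S]$ with $|p-\theta p'|\le\Delta+1$. The sum of the $p'$ largest row sums is the minimum of $p'v+\sum_i(r_i-v)_+$ over integers $0\le v\le R$. Using the minimizing $v$ for the rows of $B$, we see that their $p$ largest sums total at most $\theta\sum_{i\le p'}r_i+O(E)$. The $q$ largest column sums in $B$ total at most $\theta\sum_{j\le q}s_j+R\Delta$. So the structure matrix $t_B$ of the fibre satisfies

$$t_B(p,q)\ge\theta\,t(p',q)-O(E)\ge\varepsilon'(N_B+RS')-O(E).$$

Also $S'\le\delta N_B+O(E)$ and $R=O(E)$. The implied constants depend only on $\varepsilon$, and $E/(\theta N)=o(\eta)$. ∎

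**Proof of Proposition 3:** Take $\delta_0$ and $c_0$ from Lemma 6 for the parameter $\varepsilon/2$. Set

$$\alpha=c_0^3\varepsilon^2/32,\qquad 2\delta_1=\min(\delta_0,\alpha/16).$$

Fix $Q=(e;j,j')$ and the contents of the two rows of $e=\{i,k\}$, with $j,j'\in D_e$. For $B\subseteq e^c$, call a $B$-fibre *good* if it is $(\varepsilon/2,2\delta_1)$-tame with row bound $R$. On a good fibre, write $N'$ for its number of ones, $s'$ for its column sums and $S'$ for its column bound. We claim that on this fibre

$$\mathbb E\,V_{Q,B}\ge\frac{\alpha^4N'}{2R}.\tag{10}$$

Let $\zeta_l=1\{X_{lj}=X_{lj'}=0\}$. If the columns outside $X_i\cup X_k$ hold at least $\varepsilon N'/4$ of the ones in $B$, then two applications of Lemma 6 to the first term of $\omega$ give $\mathbb E\,V_{Q,B}\ge c_0^2\varepsilon N'/(4R)$. This implies (10).

Suppose they hold fewer. By (1), $s'(X_k^c)\ge\frac\varepsilon2(N'+RS')$. Hence

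$$s'(X_i\setminus X_k)\ge\tfrac\varepsilon4(N'+RS'),\qquad |X_i\setminus X_k|\ge\varepsilon R/4,$$

and the same holds with $i$ and $k$ exchanged. It follows that $s'(D_e\setminus\{j,j'\})\ge\varepsilon N'/4$. Moreover $2RS'\ge s'(X_i\cup X_k)\ge N'/2$, and $S'\le2\delta_1N'$, so $\alpha R\ge4$.

The product $x_ly_l$ counts pairs $c,c'\in D_e$ with $X_{lc}=1$ and $X_{lc'}=0$. Applying Lemma 6 at most three times for each pair gives

$$\sum_{l\in B}\mathbb E[\zeta_lx_ly_l]\ge c_0^3\,(|D_e|-1)\,s'(D_e\setminus\{j,j'\})\ge2\alpha RN' .$$

The terms with $x_l<\alpha R$ contribute at most $\alpha RN'$, and always $x_l\le2R$. Therefore

$$\sum_{l\in B}\mathbb E\big[\zeta_l\,y_l\,1\{x_l\ge\alpha R\}\big]\ge\alpha N'/2 .$$

When $x_l\ge\alpha R$ we have $z_l\ge\alpha R\ge4$. The second term of $\omega$ now gives (10).

Put $W=RV_{Q,B}/N'$. Then $0\le W\le\min(1,V_{Q,B})$ and $\mathbb EW\ge\alpha^4/2$. Any function $\phi$ on the fibre satisfies $(\mathbb E\phi)^2\,\mathbb EW\le2\,\mathbb E[W\phi^2]+2\operatorname{Var}\phi$, and so

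$$\mathbb EW\cdot\mathbb E\phi^2\le3\big(\operatorname{Var}\phi+\mathbb E[W\phi^2]\big).$$

By Theorem 1, $H_B+V_{Q,B}\succeq(\alpha^4/6)\,\mathrm{Id}$ on each good fibre. On the other fibres it is positive semidefinite.

Now put each row of $e^c$ into $B$ independently with probability $\theta=N^{-1/5}$. Condition Lemma 7 on the event $B\cap e=\emptyset$, which has probability at least $1/4$. For large $N$, it shows that each $X$ lies in a good fibre with probability at least $1/2$. The mean of $H_B+V_{Q,B}$ is $\theta^2H_{e^c}+\theta V_{Q,e^c}$. Consequently

$$H_{e^c}+V_{Q,e^c}\succeq\frac{\alpha^4}{12}N^{1/5}\,\mathrm{Id}$$

on functions supported where $j,j'\in D_e$. Each $U_Qg$ is such a function. Lemma 5 and (3) give

$$\|Hg\|^2\ge c_1N^{1/5}\langle g,Hg\rangle,\qquad c_1=10^{-4}\alpha^4/12 .$$

Taking $g$ to be an eigenfunction proves the proposition. ∎

## 4. Bounding the Subdominant Eigenvalue:

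We can now determine the order of $\lambda$ for tame classes.

**Proposition 8.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $\tau\ge\varepsilon(N+r_{\max}s_{\max})$ and $r_{\max},s_{\max}\le cN$, then $cN\le\lambda\le N/\varepsilon$. Equivalently,*

$$1-\frac{2}{\varepsilon(N-1)}\ \le\ \beta_1\ \le\ 1-\frac{2c}{N-1}.$$

The proof rests on the following halving inequality.

**Lemma 9.** *Suppose that every nonzero eigenvalue of $H$ is at least $\Lambda$. Let $B$ be a uniformly random set of rows. Then for every $f$,*

$$\operatorname{Var}f\le2(1+\Lambda^{-1})\,\mathbb E_B\|f-P_Bf\|^2 .$$

**Proof:** We may assume that $f$ has mean zero, and write $f=Hg$. Expand $H_B^2$ as in (2). The three kinds of terms survive with probabilities $1/4$, $1/8$ and $1/16$. Hence $\mathbb E_BH_B^2\preceq(H^2+H)/8$, and

$$\mathbb E_B\|H_Bg\|^2\le\tfrac18(1+\Lambda^{-1})\|f\|^2 .$$

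Since $\mathbb E_BH_B=H/4$ and $H_BP_B=0$, we also have $\|f\|^2=4\,\mathbb E_B\langle f-P_Bf,H_Bg\rangle$. Apply the Cauchy–Schwarz inequality. ∎

Thus halving costs a factor close to 2, while each interchange survives with probability only $1/4$.

**Proof of Proposition 8:** For the upper bound, let $f=X_{ij}$ be an entry that is not constant on $\mathfrak A$, and let $z$ be its mean. At most $N$ interchanges change it from 1 to 0, and at most $r_is_j$ change it from 0 to 1. Thus $\langle f,Lf\rangle$ is at most $zN$ and at most $(1-z)r_is_j$. In every class, therefore,

$$\lambda\le\frac{\langle f,Lf\rangle}{z}+\frac{\langle f,Lf\rangle}{1-z}\le N+r_{\max}s_{\max}.\tag{11}$$

Since $\tau\le t(0,0)=N$, our hypothesis makes this at most $N/\varepsilon$.

For the lower bound, take $\delta_1$ and $c_1$ from Proposition 3 for the parameter $\varepsilon/2$. Choose $N_0$ large in terms of $\varepsilon$, and for $N\ge N_0$ put

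$$\psi(N)=100\big(N_0^{-1/25}-N^{-1/25}\big).$$

We may assume that $\psi\le\min(\varepsilon,\delta_1)/2$. We prove by induction on $N\ge N_0$ that every $(\varepsilon/2+\psi(N),\ \delta_1-\psi(N))$-tame class with $N$ ones satisfies

$$N/\lambda\le K(N),\qquad\text{where }K(N)=3N_0\,e^{10\psi(N)} .\tag{12}$$

For $N\le3N_0$ this follows from $\lambda\ge2$.

Let $N>3N_0$, and transpose if necessary so that $R\le S$. Put $\eta=N^{-1/25}$. By Proposition 3, Lemma 9 applies with $\Lambda^{-1}\le\eta$. Let $\lambda_B(X)$ be the value of $\lambda$ for the $B$-fibre of $X$, taken to be infinite when the fibre is a single point. The Poincaré inequality on each fibre gives

$$\operatorname{Var}f\le2(1+\eta)\sum_e\sum_{Q=(e;j,j')}\mathbb E\left[\tfrac12(f-\sigma_Qf)^2\ \mathbb E_B\frac{1\{e\subseteq B\}}{\lambda_B(X)}\right].\tag{13}$$

Fix $X$ and apply Lemma 7 with $\theta=1/2$. Outside an event of probability $N^{-2}$,

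$$N_0\le(1-\eta)N/2\le N_B\le2N/3 .$$

Then $\psi(N)-\psi(N_B)\ge100\big((3/2)^{1/25}-1\big)\eta\ge\eta$, so the tameness supplied by Lemma 7 is enough for the induction hypothesis. On the exceptional event we use $\lambda_B\ge2$. Thus

$$\mathbb E_B\frac{1\{e\subseteq B\}}{\lambda_B(X)}\le\frac14\cdot\frac{2K(N)e^{-10\eta}}{(1-\eta)N}+\frac1{N^2}.$$

Substituting into (13), and using $2/N\le\eta$, we obtain

$$\frac N\lambda\le K(N)(1+\eta)\Big(\frac{e^{-10\eta}}{1-\eta}+\eta\Big)\le K(N),$$

because $\eta$ is small. This proves (12).

If $c\le\delta_1/2$, the class in the proposition is $(\varepsilon,\delta_1/2)$-tame. So (12) applies to it when $N\ge N_0$, and $K$ is bounded in terms of $\varepsilon$. For $N<N_0$ use $\lambda\ge2$. Decreasing $c$ if necessary completes the proof. ∎

The condition on $\tau$ can be checked directly from the margins. Here are two ways to ensure it.

**Proposition 10.** *Let $0<\alpha<1$. Then $\tau\ge\varepsilon(N+r_{\max}s_{\max})$ in each of the following cases.*

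*i. $N\ge(1+\alpha)r_{\max}s_{\max}$, with $\varepsilon=\alpha/(2+\alpha)$.*

*ii. The margins are those of a real matrix $z_{ij}=x_iy_j/(1+x_iy_j)$, where $x_i,y_j\ge0$ and all $z_{ij}\le1-\alpha$, with $\varepsilon=\alpha^7$.*

**Proof:** Write $R=r_{\max}$ and $S=s_{\max}$. For $p\le S$ and $q\le R$,

$$t(p,q)\ge pq+N-pR-qS=N-RS+(S-p)(R-q)\ge N-RS .$$

This gives *i*.

In case *ii*, we have $\alpha x_iy_j\le z_{ij}\le x_iy_j\le(1-\alpha)/\alpha$. Let $\bar x=\sum x_i$ and $\bar y=\sum y_j$. Then $\alpha\bar x\bar y\le N\le\bar x\bar y$ and $RS\le(1-\alpha)N/\alpha^2$, so $N+RS\le N/\alpha^2$.

If row $i$ has sum $R$ and $|J|\le R$, then

$$x_i\sum_{j\notin J}y_j\ge\sum_{j\notin J}z_{ij}\ge\alpha R\ge\alpha^2x_i\bar y .$$

Hence $\sum_{j\notin J}y_j\ge\alpha^2\bar y$. Likewise $\sum_{i\notin I}x_i\ge\alpha^2\bar x$ when $|I|\le S$. Identity (1) remains valid for real matrices when zeros and ones are counted with weights $1-z_{ij}$ and $z_{ij}$. For the sets $I,J$ attaining $\tau$, it gives

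$$\tau\ge\sum_{I^c\times J^c}z_{ij}\ge\alpha^5N .\qquad∎$$

The matrix in *ii* is the maximum entropy matrix of the margins; see Barvinok [1]. The hypothesis of Krebs [11] implies *i* with $\alpha=1/3$ as soon as $r_{\max},s_{\max}\le N/8$.

The threshold in *i* is best possible. Complements of $n\times n$ permutation matrices have $N=n(n-1)>r_{\max}s_{\max}$. Their interchange graph is that of the permutation matrices, so $\lambda\le n+1$ by (11).

More generally, a small value of $\tau$ puts the margins close to the worst case.

**Proposition 11.** *Let $X$ be any member of $\mathfrak A$. By changing at most $3\tau$ of its entries and adjoining two rows and two columns, one can obtain a matrix whose class has $\lambda=2$. The largest row and column sums increase by at most 2.*

**Proof:** Choose $I,J$ with $|I|\le s_{\max}$, $|J|\le r_{\max}$ and defect $\tau$. Delete the ones in $I^c\times J^c$, and fill the zeros in $I\times J$ one at a time. Whenever a row sum exceeds $r_{\max}$, that row has a one outside $J$, which we delete. Treat columns in the same way. At most $3\tau$ entries change.

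Adjoin a pair $I_0$ of rows equal to the indicator of $J$, and a pair $J_0$ of columns equal to the indicator of $I$. Put the identity matrix in $I_0\times J_0$. Both $(I\cup I_0,J)$ and $(I,J\cup J_0)$ have defect zero. By (1), all new entries outside $I_0\times J_0$ are constant on the new class. So the block $I_0\times J_0$ has two states and is changed only by its own interchange. The function equal to $\pm1$ according to its state has eigenvalue 2. ∎

This yields a dichotomy for sequences of classes with $r_{\max}s_{\max}=O(N)$ and $r_{\max}+s_{\max}=o(N)$. These include all sequences with $m,n\to\infty$ and density bounded below. By a *small perturbation* we mean adjoining empty lines to a matrix and then changing $o(N)$ entries, raising the largest sums by at most 2.

i. If $\tau/N$ is bounded away from zero, then every small perturbation has relaxation time of order $N$.

ii. If $\tau/N\to0$, then some small perturbation has relaxation time of order $N^2$.

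The second statement follows from Proposition 11. For the first, (1) shows that changing one entry changes each $t(p,q)$ by at most 1. Raising $p$ or $q$ by 1 lowers $t$ by at most $r_{\max}$ or $s_{\max}$, respectively. So $\tau$ falls by at most $o(N)$, and Proposition 8 applies.

We next give a bound that needs no hypothesis on the margins. Define

$$\kappa=\frac1m\min_i\Big(\sum_{l}\min(r_i,r_l)-\sum_{j\le r_i}s_j\Big).$$

The expression in parentheses is the slack in the Gale–Ryser inequality for the $r_i$ heaviest columns.

**Proposition 12.** *For every class, $\lambda\ge\kappa/72$. Hence*

$$\beta_1\le1-\max(2,\kappa/72)\Big/\binom N2 .$$

**Proof:** Assume $\kappa>0$, and put

$$\mu_{il}=\min\big(|X_i\setminus X_l|,|X_l\setminus X_i|\big)=\min(r_i,r_l)-|X_i\cap X_l| .$$

Then $\sum_l\mu_{il}\ge m\kappa$ for every $X$ and every $i$. Call $e$ *thin* at $X$ if $|D_e|\le\kappa/16$. By Theorem 2,

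$$\sum_e\mathbb E\big[1\{e\text{ not thin}\}(h_ef)^2\big]\le\frac{16}\kappa\langle f,Lf\rangle .\tag{14}$$

Write $e=\{i,k\}$ with $i<k$. On a thin $e$-fibre, $\mu_{il}$ varies by at most $\kappa/16$; let $\bar\mu_l$ be its maximum. The rows with $\bar\mu_l\ge\kappa/2$ lie outside $e$, and their values $\bar\mu_l$ total at least $m\kappa/2$. They satisfy $\mu_{il}\ge\bar\mu_l/2\ge\kappa/4$ throughout the fibre. With $T=e\cup\{l\}$, the function $P_Tf$ is constant on the fibre. Therefore

$$\mathbb E\big[1\{e\text{ thin}\}(h_ef)^2\big]\le\frac4{m\kappa}\sum_{l\notin e}\mathbb E\big[1\{e\text{ thin},\ \mu_{il}\ge\kappa/4\}\,\mu_{il}\,(f-P_Tf)^2\big].\tag{15}$$

On an $\{i,l\}$-fibre with $\mu=\mu_{il}\ge\kappa/4$, the pair $e$ is thin with probability at most $4/\mu$. To see this, identify the fibre with the $\mu$-subsets of a set of size at least $2\mu$. Row $k$ is fixed, so any two thin outcomes have symmetric difference at most $\kappa/8\le\mu/2$, and share at least $3\mu/4$ points. The overlap of a uniform outcome with a fixed one has mean at most $\mu/2$ and variance at most $\mu/4$. Chebyshev's inequality gives the claim.

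Now write $f-P_Tf=h_{\{i,l\}}f+(P_{\{i,l\}}f-P_Tf)$. The second term is constant on $\{i,l\}$-fibres. By Theorems 2 and 1, each expectation on the right of (15) is at most

$$2\,\mathbb E\big[\mu_{il}(h_{\{i,l\}}f)^2\big]+8\|P_{\{i,l\}}f-P_Tf\|^2\le\langle f,L_{\{i,l\}}f\rangle+8\langle f,H_Tf\rangle .$$

In the sum over $e$ and $l$, each pair $\{i,l\}$ occurs at most $2m$ times and each triple three times. Adding (14), we get

$$\kappa H\preceq24L+96H\preceq72L .$$

Theorem 1 finishes the proof. ∎

The factor $1/m$ in $\kappa$ cannot be removed. Let $1\le a\le b$ and $b\ge2$. Take two groups $A,A'$ of $2a$ rows each, two groups $C,C'$ of $2b$ columns each, and one further column $j$. Fill $A\times C$ with ones and $A'\times C'$ with zeros, and let every line of $A\times C'$ and of $A'\times C$ be half full. Let column $j$ have exactly one zero in $A$ and exactly one 1 in $A'$. The row sums are $b$, $b+1$, $3b$ and $3b+1$, and direct calculation gives $\kappa\ge(b-1)/4$.

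Both $(A,C)$ and $(A,C\cup\{j\})$ have defect 1. So each matrix in the class is of one of two kinds, and both occur. In the first kind, column $j$ has one zero in $A$ and one 1 in $A'$, and the two constant blocks are intact. In the second, column $j$ is the indicator of $A$, and one entry of those blocks is reversed. At most $n$ interchanges lead from a matrix of the first kind to the second, and at most $m$ lead back. The calculation in (11), applied to the indicator of the first kind, gives $\lambda\le m+n\le68\kappa$.

We close with the consequence for simulation. Under the null model the observed matrix is uniform, so a walk $X^{(0)},X^{(1)},\dots$ started from it is stationary. The spectral theorem gives, for any statistic $f$,

$$\mathbb E\Big(\frac1k\sum_{u=1}^kf(X^{(u)})-\mathbb Ef\Big)^2\le\frac{2\operatorname{Var}f}{k(1-\beta_1)} .$$

Under the hypotheses of Proposition 8, the right side is at most $N\operatorname{Var}f/(ck)$. For estimating means, $O(N)$ steps of the walk are then as good as one independent sample.
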